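\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\hw}{\hat{\mathbf w}}
\newcommand{\bm}{\mathbf m}\newcommand{\bd}{\mathbf d}
\newcommand{\bs}{\mathbf s}\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Circumcentering Reflections off the Subspace:\\ Global Convergence and the Cost of One Rounding Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sphere and an affine subspace, the circumcentering reflection method (CRM) converges quadratically when started in the subspace. Dizon, Hogan, and Lindstrom observed that very small departures from the subspace appear to make it linear. We explain and quantify this behaviour. For a sphere and an intersecting subspace of any codimension, we prove convergence from every point outside the singular set, with a hyperbolic distance as Lyapunov function. For any positively curved $C^2$ hypersurface meeting a subspace of codimension at least two at an acute angle $\theta\ne\pi/4$, we obtain an asymptotic formula for the linear rate caused by a single error of size $\delta$. This rate does not tend to zero with $\delta$: it oscillates, and accumulates at every point of $[0,\cos^2\theta/(1+\sin^2\theta)]$. If $\theta<\pi/4$, every small error in a generic direction causes linear convergence, and the best rates have order $\delta^{1/3}$ times an explicit power of $\log(1/\delta)$. If $\theta>\pi/4$, there can be exceptional error sizes, but they have density zero.
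\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C26, 65K10, 65G50, 47H10

\section{Introduction}

The circumcentering reflection method (\emph{CRM}) is an iteration for the feasibility problem
\[
\text{find }\ \bx\in A\cap B,
\]
where $A$ and $B$ are closed subsets of a Euclidean space. With $P_S$ a nearest point map and $R_S:=2P_S-\mathrm{Id}$, it replaces $\bx$ by the circumcenter of $\bx$, $R_A\bx$, and $R_BR_A\bx$. Behling, Bello Cruz, and Santos \cite{BBS18} proposed it to accelerate the Douglas--Rachford method (\emph{DR}), which takes the midpoint of the first and last of these points.

The model nonconvex problem for DR is that of a sphere and a line. Borwein and Sims \cite{BS} conjectured convergence from all points outside a singular set, and Benoist \cite{Benoist} proved this with a Lyapunov function. For CRM with a curved set $A$, the convergence results known to us require $B$ to be an affine subspace \emph{containing the iterates}. This is so for global convergence with $A$ convex, which also covers spheres \cite{BBS21}, for the rates in \cite{ABBIS}, and for the quadratic rate for spheres in \cite{DHL}. Centralized CRM converges from any point for convex sets \cite{BBIS}, quadratically under smoothness and regularity assumptions \cite{BCq}, but it is a different iteration with twice as many projections. The recent sharp rates in \cite{BCs} concern two subspaces.

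The restriction matters in practice. In experiments with a sphere and a line, Dizon, Hogan, and Lindstrom \cite[Example~2]{DHL} saw apparently linear convergence from $\bx_0\notin B$, and even from $\bx_0\in B$ once numerical error had moved the iterates off $B$. They restored the quadratic rate by inserting a projection onto $B$.

\subsubsection*{Goal}

We ask: \emph{if one iterate is displaced from $B$ by an error of size $\delta$, does CRM still converge, and what is its rate as a function of $\delta$?} Apart from this one error, arithmetic is exact.

One might expect smaller errors to give better rates. We find instead a sequence of thresholds $\tau_k$, decreasing doubly exponentially, such that for $\tau_{k+1}<\delta\le\tau_k$ the rate is asymptotic to
\begin{equation}\label{e:law}
\frac{T\cos^2\theta}{\sqrt{(\sin^2\theta+T^2)(1+T^2\sin^2\theta)}},
\qquad T=\left|\frac{\delta}{\tau_k}\pm\frac{\tau_{k+1}}{\delta}\right|.
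\end{equation}
Here $\theta$ is the angle between the sets. The sign is plus for $\theta<\pi/4$. It is minus for $\theta>\pi/4$, and then we exclude those $\delta$ for which the two terms nearly cancel.

\subsection{Outline}

Section~\ref{s:prelim} computes one step of CRM. Section~\ref{s:sphere} proves the counterpart of Benoist's theorem (Theorem~\ref{t:global}). Section~\ref{s:local} determines the possible linear rates for a hypersurface and a subspace (Theorem~\ref{t:local}). Section~\ref{s:error} proves our main result, formula \eqref{e:law} (Theorem~\ref{t:main}). Section~\ref{s:examples} treats spheres and the product space formulation as examples, and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries}\label{s:prelim}

Throughout, $B$ is an affine subspace, $L:=B-B\neq\{\mathbf 0\}$, and $Q:=P_{L^\perp}$. We use the operator $C_T$ of \cite{DHL}, which returns the circumcenter of $\bx,R_A\bx,R_BR_A\bx$ unless these points are colinear, in which case it takes a DR step. A \emph{CRM sequence} satisfies $\bx_{n+1}=C_T\bx_n$. It \emph{converges linearly with rate $\rho$} if it has a limit $\bs'$ and
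\[
\|\bx_{n+1}-\bs'\|/\|\bx_n-\bs'\|\to\rho\in\left]0,1\right[.
\]
Linear convergence thus excludes superlinear convergence. We write $f\asymp g$ if $f/g$ lies between positive constants, and $f\sim g$ if $f/g\to1$.

\subsection{Circumcentering}

Write $\bx-P_A\bx=e\bu$ with $e\in\R$ and $\|\bu\|=1$. For a hypersurface, $e$ will be the signed distance and $\bu$ the unit normal. Set
\[
\bv:=Q\bu,\quad \bm:=\bx-P_B\bx,\quad
\bw:=R_A\bx-P_BR_A\bx=\bm-2e\bv,
\]
\[
\Lambda:=e+\langle\bv,\bw\rangle=e(1-2\|\bv\|^2)+\langle\bv,\bm\rangle .
\]
Call $\bx$ \emph{regular} if $\|\bv\|<1$, $e\ne0$, and $\bw\ne\mathbf0$. When $\bw\neq\mathbf 0$, put $\hw:=\bw/\|\bw\|$ and $c:=\langle\bv,\hw\rangle=\langle\bu,\hw\rangle$. A subscript $+$ or $n$ denotes evaluation at $\bx_+:=C_T\bx$ or at $\bx_n$.

\begin{lemma}[One step]\label{l:step}
If $e=0$, then $\bx_+=P_B\bx$. If $\bw=\mathbf0$, then $\bx_+=P_A\bx$. If $\bx$ is regular, then
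\begin{gather}
\bx_+=P_A\bx+\bd,\qquad \bd:=\beta(\hw-c\bu),\qquad \beta:=-\frac{\|\bw\|+ec}{1-c^2},\label{e:step}\\
\bm_+=\frac{\Lambda}{1-c^2}(\bv-c\hw)=\frac{\Lambda}{2e(1-c^2)}\big(\bm-\langle\bm,\hw\rangle\hw\big).\label{e:m}
\end{gather}
\end{lemma}

\begin{proof}
The first two cases are DR steps. At a regular point, the sides $\bx-R_A\bx=2e\bu$ and $R_A\bx-R_BR_A\bx=2\bw$ are independent, since $|c|<1$. The circumcenter is the point of $P_A\bx+\operatorname{span}\{\bu,\hw\}$ that lies on both perpendicular bisectors. These two conditions read $\bx_+-P_A\bx\perp\bu$ and $\bm_+\perp\hw$. The first gives the form of $\bd$, whence $\bm_+=\bw+e\bv+\beta(\hw-c\bv)$. The second gives $\beta$ and $\bm_+=(e-\beta c)(\bv-c\hw)$, where $e-\beta c=\Lambda/(1-c^2)$. The last expression follows from $2e\bv=\bm-\bw$.
\end{proof}

In all three cases $\bx\in B$ implies $\bx_+\in B$, as is known from \cite[Lemma~3]{BBS21} and \cite[Lemma~4.1]{DHL}.

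\section{A sphere and a subspace}\label{s:sphere}

In this section $A$ is the unit sphere and $B=\bb+L$, with $\bb\in L^\perp$ and $\|\bb\|\le1$. For $\bx\notin L^\perp$ we have $\bu=\bx/\|\bx\|$, $e=\|\bx\|-1$, and $\|\bv\|<1$. Define
\[
W(\bx):=\frac{\|\bx\|-\langle\bb,\bx\rangle}{\|P_L\bx\|}\ge0 .
\]

\begin{lemma}[A Lyapunov identity]\label{l:lyap}
If $\bx\notin L^\perp$, then $P_L\bx_+$ is a positive multiple of $P_L\bx$. If $\bx$ is also regular, then $\|\bx_+\|^2=1+\|\bd\|^2$ and
\[
W(\bx)-W(\bx_+)=\frac{\|\bx_+\|}{\|P_L\bx_+\|}\,e_+\ \ge\ e_+\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
The first claim is clear if $\bx_+$ is $P_A\bx$ or $P_B\bx$. Otherwise $\bx_+=\bu+\bd=\alpha\bu+\beta\hw$, with $\bd\perp\bu$ and $\alpha=1-\beta c$. The relation $\bm_+\perp\hw$ says that $\langle\bx_+-\bb,\hw\rangle=0$, that is, $\alpha c+\beta=\langle\bb,\hw\rangle$. Hence $\alpha(1-c^2)=1-c\langle\bb,\hw\rangle>0$. Moreover,
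\[
P_L\bx_+=\alpha P_L\bu,\qquad
\langle\bx_+,\bx_+-\bb\rangle=\alpha\langle\bu,\bx_+-\bb\rangle=\alpha(1-\langle\bb,\bu\rangle).
\]
Therefore $(\|\bx_+\|^2-\langle\bb,\bx_+\rangle)/\|P_L\bx_+\|=W(\bu)=W(\bx)$. Subtract $W(\bx_+)$.
\end{proof}

\begin{theorem}[Global convergence]\label{t:global}
For every $\bx_0\notin L^\perp$, the CRM sequence converges to the feasible point
\[
\bs=\bb+\sqrt{1-\|\bb\|^2}\;\frac{P_L\bx_0}{\|P_L\bx_0\|}.
\]
\end{theorem}

\begin{proof}
Each $P_L\bx_n$ is a positive multiple of $P_L\bx_0$. So a feasible iterate equals $\bs$, and it is fixed. Suppose that no iterate is feasible. At most one iterate lies in $A$, since all its successors lie in $B$. As $\bw_n=\mathbf0$ forces $\bx_{n+1}\in A$, all late iterates are regular.

Lemma~\ref{l:lyap} and $W\ge0$ now give $\sum e_n<\infty$, so $e_n\to0$ and $\bd_n\to\mathbf0$. By \eqref{e:step}, $\|\bd_n\|\ge\|\bw_n\|-|e_n|$. Thus $\bw_n\to\mathbf0$ and $Q\bx_n-\bb=\bm_n\to\mathbf0$. Since $\|\bx_n\|\to1$, we get $\|P_L\bx_n\|^2\to1-\|\bb\|^2$.
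\end{proof}

\begin{remark}[A hyperbolic interpretation]
Let $\|\bb\|<1$. Then
\[
\frac{W(\bx)}{\sqrt{1-\|\bb\|^2}}=\frac{1-\langle\bb,\bv\rangle}{\sqrt{(1-\|\bb\|^2)(1-\|\bv\|^2)}}
\]
is the hyperbolic cosine of the distance from $\bv$ to $\bb$ in the Beltrami--Klein model on the unit ball of $L^\perp$. Regular steps never increase this distance. The singular set $L^\perp$ has to be excluded: it contains no feasible point, and a sequence started there stays there as long as it avoids the origin.
\end{remark}

\section{A hypersurface and a subspace}\label{s:local}

\subsubsection*{Comparing approaches}

The quadratic rate in \cite{DHL} comes from Newton--Raphson in an invariant plane, which is not available off $B$. Nor can we replace $A$ by its tangent hyperplane. For a hyperplane crossing $B$, Lemma~\ref{l:step} gives $\bx_1\in A$, $\bx_2\in B$, and $\bx_3\in A\cap B$ from any regular start. With curvature, the iterates miss $A$ by a second-order amount, so the step $P_B$ need never occur.

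We track the angle between $\bw$ and $\bv$ instead. It settles into a zigzag whose shape depends on the starting point, as Akaike \cite{Akaike} and Forsythe \cite{Forsythe} found for steepest descent.

\subsection{Basic conditions}

From now on we assume the following.
\begin{enumerate}[label=(\Roman*)]
\item\label{c1} $A$ is a $C^2$ hypersurface near $\bs\in A\cap B$.
\item\label{c2} $B$ has codimension at least two, and $\|\bv(\bs)\|=\cos\theta$ with $\theta\in\left]0,\pi/2\right[$.
\end{enumerate}
Thus $\theta$ is the angle between $B$ and the tangent hyperplane. Put $a:=\sin\theta$ and $b:=\cos\theta$. Near $\bs$, the map $P_A$ is single-valued, the signed distance $e$ is $C^2$, and $\bu=\nabla e=\bu\circ P_A$ \cite[Section~14.6]{GT}. Where stated, we also assume positive curvature.
\begin{enumerate}[label=(\Roman*),start=3]
\item\label{c3} $\nabla^2e(\bs)$ is positive definite on $\bu(\bs)^\perp$.
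\end{enumerate}

We work in a neighbourhood of $\bs$ on which $\|\bv\|$ is bounded away from $0$ and $1$. Set
\[
E:=|e|+\|\bw\|\asymp|e|+\|\bm\|,\qquad \psi:=\angle(\bw,\bv)\in[0,\pi],\qquad \sigma:=|\sin2\psi|.
\]
Lemma~\ref{l:step} gives $\|\bx_+-\bx\|=O(E)$, and hence $E_+=O(E)$ and $\|\bv_+-\bv\|=O(E)$. For regular $\bx$ we have $\bd\perp\bu$, so Taylor expansion at $P_A\bx$ gives
\begin{equation}\label{e:taylor}
e_+=\tfrac12\langle\nabla^2e(\bs)\bd,\bd\rangle+o(\|\bd\|^2)=O(E^2)\qquad(\bx\to\bs).
\end{equation}
Under \ref{c3}, $e_+\asymp\beta^2$ whenever $\beta\neq0$. By \eqref{e:m},
\begin{equation}\label{e:polar}
\|\bm_+\|=\frac{|\Lambda|\,\|\bv\|\sin\psi}{1-\|\bv\|^2\cos^2\psi},\qquad
\cos\angle(\bm_+,\bv)=\sgn(\Lambda)\sin\psi\quad\text{if }\bm_+\ne\mathbf0 .
\end{equation}
On $B$ we recover quadratic convergence, $E_+=O(E^2)$. There $|\beta|\asymp|e|$, so $e_+\asymp e^2$ under \ref{c3}.

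\subsection{Linear convergence of CRM}

For $0<t<1$ and $0\le\sigma\le1$, define
\[
\Phi(t,\sigma):=\frac{t^2\sigma}{\sqrt{4(1-t^2)+t^4\sigma^2}}\le\frac{t^2}{2-t^2},
\qquad \rho_*:=\Phi(b,1)=\frac{\cos^2\theta}{1+\sin^2\theta}.
\]
The constant $\rho_*$ also occurs in the theory of two subspaces \cite{BBNPW,BCs}. Along a CRM sequence, let
\[
\eps_n:=\frac{E_n^2}{\sigma_n\|\bm_{n+1}\|}+\frac{E_n}{\sigma_n^2},
\]
with $\eps_n=\infty$ if a denominator vanishes.

\begin{lemma}[Capture by a zigzag]\label{l:trap}
Let $\|\bx_0-\bs\|$ and $\eps_0$ be sufficiently small, and suppose that no $\bx_n$ lies in $A$. Under \ref{c3} it suffices that $\bx_0,\bx_1\notin A$. Then $\sigma_n\to\sigma_\infty=\sigma_0(1+O(\eps_0))$, and $(\bx_n)$ converges linearly to some $\bs'\in A\cap B$ with rate $\Phi(\|\bv(\bs')\|,\sigma_\infty)$. Moreover, $\|\bs'-\bx_0\|=O(E_0)$. All constants depend only on $A,B,\bs$.
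\end{lemma}

\begin{proof}
\textbf{One step.} Let $\bx_j$ be regular and near $\bs$, with $\eps_j$ small. We have
\[
e_{j+1}=O(E_j^2)=O(\eps_j\sigma_j\|\bm_{j+1}\|)\quad\text{and}\quad E_j\le\eps_j\sigma_j.
\]
So $\angle(\bw_{j+1},\bm_{j+1})$ and $\angle(\bv_{j+1},\bv_j)$ are $O(\eps_j\sigma_j)$. Since $\sigma_j\le2\min\{\sin\psi_j,|\cos\psi_j|\}$, \eqref{e:polar} shows that each of
\begin{equation}\label{e:ratios}
\frac{\|\bw_{j+1}\|}{\|\bm_{j+1}\|},\qquad
\frac{\sin\psi_{j+1}}{|\cos\psi_j|},\qquad
\frac{|\cos\psi_{j+1}|}{\sin\psi_j},\qquad
\frac{\sigma_{j+1}}{\sigma_j}
\end{equation}
is $1+O(\eps_j)$. In particular $e_{j+1}=O(\eps_j\sigma_{j+1}\|\bw_{j+1}\|)$.

If $\bx_{j+1}\notin A$, it is therefore regular, with $\beta_{j+1}\ne0$. Under \ref{c3} this gives $\bx_{j+2}\notin A$, which justifies the weaker hypothesis in the induction below. Also $\Lambda_{j+1}=\langle\bv_{j+1},\bw_{j+1}\rangle(1+O(\eps_j))$, so
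\begin{equation}\label{e:next}
\|\bm_{j+2}\|=\frac{\|\bv_{j+1}\|^2\sigma_{j+1}\|\bw_{j+1}\|}{2(1-\|\bv_{j+1}\|^2\cos^2\psi_{j+1})}\,(1+O(\eps_j)).
\end{equation}
With $D:=\|\bw\|\sqrt{1-\|\bv\|^2\sin^2\psi}$, it follows that
\begin{equation}\label{e:compare}
E_{j+1}\asymp D_{j+1},\qquad \eps_{j+1}\asymp D_{j+1}/\sigma_{j+1}^2=O(\eps_j).
\end{equation}

\textbf{Induction.} Note that $4(1-t^2\cos^2\psi)(1-t^2\sin^2\psi)=4(1-t^2)+t^4\sigma^2$. If $j\ge1$ and $\eps_{j-1},\eps_j$ are small, \eqref{e:ratios} and \eqref{e:next} therefore yield
\begin{equation}\label{e:D}
D_{j+1}/D_j=\Phi(\|\bv_j\|,\sigma_j)\big(1+O(\eps_{j-1}+\eps_j)\big).
\end{equation}
The first factor is bounded away from $1$. Hence there are $\bar\eps>0$ and $\lambda<1$ such that $D_j$ and $D_j/\sigma_j^2$ are both multiplied by at most $\lambda$ in step $j$, whenever $\eps_{j-1},\eps_j\le\bar\eps$.

Suppose $\bx_0,\dots,\bx_n$ lie in our neighbourhood and $\eps_0,\dots,\eps_n\le\bar\eps$. Then \eqref{e:compare} gives
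\begin{equation}\label{e:geom}
E_j=O(\lambda^jE_0),\qquad\eps_j=O(\lambda^j\eps_0)\qquad(j\le n+1),
\end{equation}
with constants independent of $n$. Also $\|\bx_{n+1}-\bx_0\|=O(E_0)$. For small $\|\bx_0-\bs\|$ and $\eps_0$, the induction thus continues for all $n$. Consequently $\bx_n\to\bs'\in A\cap B$, and the geometric decay of $D_j$ gives $\|\bx_n-\bs'\|=O(E_n)$. The claim on $\sigma_n$ follows from \eqref{e:ratios} and \eqref{e:geom}.

\textbf{The rate.} Write $P_L\bu(\bs')=a'\mathbf l$ with $a'>0$ and $\|\mathbf l\|=1$. By \eqref{e:step}, $P_L(\bx_{j+1}-\bx_j)$ is an $O(E_j)$ multiple of $P_L\bu_j=a'\mathbf l+O(E_j)$. Summing over $j\ge n$ gives $P_L(\bx_n-\bs')=t_n\mathbf l+O(E_n^2)$ for some $t_n\in\R$.

Next, $e_n=o(E_n)$. Hence $Q(\bx_n-\bs')=\bw_n+o(E_n)$ and $\langle\bu(\bs'),\bx_n-\bs'\rangle=e_n+O(E_n^2)=o(E_n)$. It follows that $a't_n=-\langle\bv_n,\bw_n\rangle+o(E_n)$. Since $\|\bv_n\|^2\to1-a'^2$,
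\[
a'^2\|\bx_n-\bs'\|^2\sim\|\bw_n\|^2\big(a'^2+\|\bv_n\|^2\cos^2\psi_n\big)\sim D_n^2.
\]
Now apply \eqref{e:D}.
\end{proof}

\begin{theorem}\label{t:local}
Assume \ref{c1} and \ref{c2}.
\begin{enumerate}[label=(\roman*)]
\item A nonterminating CRM sequence with limit $\bs$ either converges linearly with a rate in $\left]0,\rho_*\right]$, or satisfies $\|\bx_{n+2}-\bs\|/\|\bx_n-\bs\|\to0$.
\item Assume also \ref{c3}. For almost every $\by$, the sequence started at $\bs+t\by$ converges linearly for all small $t>0$. As $t\downarrow0$ its rate tends to $\Phi(b,\sigma^\circ)>0$, where, with $\bu,\bv$ evaluated at $\bs$,
\[
e^\circ:=\langle\bu,\by\rangle,\qquad\bw^\circ:=Q\by-2e^\circ\bv,\qquad\sigma^\circ:=|\sin2\angle(\bw^\circ,\bv)|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Discard finitely many terms so that the rest are near $\bs$. If $E_{n+2}/E_n\to0$, summing the steps gives $\|\bx_n-\bs\|\asymp E_n$, and the second alternative holds.

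Otherwise no iterate lies in $A$, for its successors would lie in $B$ and converge quadratically. Along a subsequence we have $E_n\asymp E_{n+1}\asymp E_{n+2}$, while $e_{n+1},e_{n+2}=O(E_n^2)$. Hence $\|\bm_{n+2}\|\asymp E_{n+1}$. But $\|\bm_{n+2}\|=O(|e_{n+1}|+\sigma_{n+1}E_{n+1})$ by \eqref{e:polar}. So along the subsequence $\sigma_{n+1}$ is bounded away from zero and $\eps_{n+1}\to0$. Lemma~\ref{l:trap} applies.

(ii): We have $(e_0,\bw_0)/t\to(e^\circ,\bw^\circ)$. The linear map $\by\mapsto(e^\circ,\bw^\circ)$ is onto $\R\times L^\perp$, because $\bu\notin L^\perp$. As $\dim L^\perp\ge2$, the numbers
\[
e^\circ,\qquad\sigma^\circ,\qquad e^\circ+\langle\bv,\bw^\circ\rangle,\qquad\|\bw^\circ\|^2+e^\circ\langle\bv,\bw^\circ\rangle
\]
are nonzero for almost every $\by$. For small $t$, the point $\bx_0$ is then regular, $\beta_0\ne0$, $\|\bm_1\|\asymp t$, and $\eps_0=O(t)$. Apply Lemma~\ref{l:trap}.
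\end{proof}

\begin{remark}[When no zigzag occurs]
Let $\bx$ be regular. If $B$ is a hyperplane, \eqref{e:m} gives $\bm_+=\mathbf0$. If $\theta=\pi/2$, it gives $\bm_+=O(\|\bx-\bs\|^2)$. This is why \ref{c2} excludes these cases.
\end{remark}

\section{The cost of one error}\label{s:error}

We now compare an exact sequence $(\bar\bx_j)$, whose associated quantities carry bars, with a perturbed CRM sequence $(\bx_j)$. We assume \ref{c1}--\ref{c3} and the following.
\begin{enumerate}[label=(\Roman*),start=4]
\item\label{c4} $\theta\ne\pi/4$, so that $\mu:=(1-2b^2)/(2a^2)\ne0$.
\item\label{c5} $(\bar\bx_j)$ is a CRM sequence in $B$ with limit $\bs$ and $\bar e_0>0$, lying in a sufficiently small neighbourhood of $\bs$.
\item\label{c6} $\bx_0=\bar\bx_0+\delta\by+O(\delta^2)$ as $\delta\downarrow0$, for a fixed $\by$ with $Q\by\notin\R\bar\bv_0$.
\end{enumerate}
Constants may now also depend on these data, but not on $\delta$.

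\subsection{Auxiliary results on the quadratic phase}

Let $\Pi_j$ be the orthogonal projector onto $\bar\bv_j^\perp$, and let $\mu_j:=(1-2\|\bar\bv_j\|^2)/(2-2\|\bar\bv_j\|^2)$.

\begin{lemma}\label{l:lin}
There are $r,C>0$, independent of $j$, such that if $\Delta:=\|\bx-\bar\bx_j\|\le r\bar e_j$, then $\bx$ is regular and
\[
\|\bx_+-\bar\bx_{j+1}\|\le C\Delta,\qquad\|\bm_+-\mu_j\Pi_j\bm\|\le C\Delta^2/\bar e_j .
\]
\end{lemma}

\begin{proof}
The quantities $e,\bu,\bv,\bw,P_A\bx$ differ from their values at $\bar\bx_j$ by $O(\Delta)$, and $\|\bm\|\le\Delta$. Since $\bar\bw_j=-2\bar e_j\bar\bv_j$, the point $\bx$ is regular for small $r$. The quantities $\hw$ and $c$ change by $O(\Delta/\bar e_j)$, while $\beta=O(\bar e_j)$ changes by $O(\Delta)$. The first bound follows from \eqref{e:step}. In the last expression of \eqref{e:m}, the operator applied to $\bm$ differs from $\mu_j\Pi_j$ by $O(\Delta/\bar e_j)$, which gives the second.
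\end{proof}

Define $\by_0:=Q\by$ and $\by_{j+1}:=\mu_j\Pi_j\by_j$. By \ref{c4}--\ref{c6}, $\by_1\ne\mathbf0$. For $j\ge1$ we have $\by_j\perp\bar\bv_{j-1}$, so $\|\by_{j+1}\|=|\mu|\|\by_j\|(1+O(\bar e_{j-1}))$. Hence $\|\by_j\|/|\mu|^j$ tends to some $\gamma\in\left]0,\infty\right[$. The thresholds in \eqref{e:law} are
\[
\tau_j:=\frac{2b\,\bar e_j}{\gamma|\mu|^j}.
\]
They decrease to zero, with $\tau_{j+1}/\tau_j\asymp\bar e_j$. For small $\delta$, define $k$ by $\tau_{k+1}<\delta\le\tau_k$, and set
\[
\xi:=\delta/\tau_k,\qquad\zeta:=\tau_{k+1}/\delta,\qquad S:=\xi+\zeta,\qquad\delta_j:=\gamma|\mu|^j\delta.
\]
Thus $k$ is the last step at which the propagated error $\delta_k$ is at most $2b\bar e_k$. We have $\xi,\zeta\in\left]0,1\right]$ and
\begin{equation}\label{e:xz}
\xi\zeta\asymp\bar e_k\to0,\qquad \xi\zeta=o(S),\qquad\xi^2\zeta\asymp\delta_k .
\end{equation}

\begin{lemma}\label{l:shadow}
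As $\delta\downarrow0$, we have $2^k\asymp\log(1/\delta)$, the points $\bx_0,\dots,\bx_{k-1}$ are regular, and
\[
\bx_k\to\bs,\qquad e_k\sim\bar e_k,\qquad\|\bm_k\|\sim\delta_k,\qquad\angle(\bm_k,\bv_k)\to\pi/2 .
\]
\end{lemma}

\begin{proof}
From $\bar e_{j+1}\asymp\bar e_j^2$ we get $\log(1/\tau_j)\asymp2^j$ for large $j$, which is the first claim. In particular, the $k$th power of any positive constant is $\delta^{o(1)}$. Thus $\delta_k=\delta^{1+o(1)}$. Since $\delta_k\le2b\bar e_k\asymp\bar e_{k-1}^2$,
\[
\bar e_j\ge\bar e_{k-1}\ge\delta^{1/2+o(1)}\qquad(j<k).
\]
By induction, Lemma~\ref{l:lin} applies at every step $j<k$, and $\|\bx_j-\bar\bx_j\|=O(C^j\delta)\le\delta^{1+o(1)}$ for $j\le k$. It also gives
\[
\|\bm_{j+1}-\delta\by_{j+1}\|\le|\mu_j|\,\|\bm_j-\delta\by_j\|+\delta^{3/2+o(1)}\qquad(j<k).
\]
As $\bm_0=\delta\by_0+O(\delta^2)$, we obtain $\bm_k=\delta\by_k+o(\delta_k)$. This proves both claims on $\bm_k$, because $\by_k\perp\bar\bv_{k-1}$.

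Finally, $\|\bd_{k-1}-\bar\bd_{k-1}\|\le\delta^{1+o(1)}$, whereas $\|\bar\bd_{k-1}\|\asymp\bar e_{k-1}$. So \eqref{e:taylor} and \ref{c3} give $e_k\sim\bar e_k$.
\end{proof}

\subsection{The rate selected by the error}

\begin{theorem}\label{t:main}
Assume \ref{c1}--\ref{c6}, fix $\kappa\in\left]0,1\right]$, and put
\[
T:=\begin{cases}\xi+\zeta&\text{if }\theta<\pi/4,\\ |\xi-\zeta|&\text{if }\theta>\pi/4.\end{cases}
\]
For all sufficiently small $\delta>0$ with $T\ge\kappa S$, the sequence $(\bx_n)$ converges linearly to a feasible point. As $\delta\downarrow0$ through these values, its rate satisfies
\[
\rho(\delta)\sim\frac{b^2T}{\sqrt{(a^2+T^2)(1+a^2T^2)}} .
\]
\end{theorem}

\begin{proof}
It suffices to consider sequences $\delta\downarrow0$ along which $\xi$ converges. Let $p:=\langle\bm,\bv\rangle/\|\bv\|$, and let $q$ be the length of the component of $\bm$ orthogonal to $\bv$. The corresponding components of $\bw$ are $p-2e\|\bv\|$ and $q$. We follow two further steps and then apply Lemma~\ref{l:trap}.

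\textbf{Step $k$.} Lemma~\ref{l:shadow} gives $p_k=o(e_k)$ and $q_k\sim2be_k\xi$. Hence $\bx_k$ is regular, and
\[
\tan\psi_k\sim-\xi,\qquad\Lambda_k\sim(1-2b^2)e_k,\qquad|\beta_k|\asymp E_k\asymp e_k .
\]
The estimate of $\beta_k$ uses $\|\bw_k\|\ge(2b+o(1))e_k$ and $|c_k|\le b+o(1)$. By \eqref{e:polar} and \eqref{e:taylor},
\begin{equation}\label{e:sizes}
\|\bm_{k+1}\|\asymp\delta_{k+1},\qquad e_{k+1}\asymp\bar e_{k+1}.
\end{equation}
If $\xi\to0$, both relations hold with $\sim$. Indeed, in that case $\|\bm_{k+1}\|\sim|1-2b^2|\,be_k\xi/a^2\sim|\mu|\delta_k$, and $\bd_k/e_k$ has the same nonzero limit as $\bar\bd_k/\bar e_k$.

By \eqref{e:polar}, $\cot\angle(\bm_{k+1},\bv_k)=\sgn(\mu)|\tan\psi_k|$. By \eqref{e:xz}, $\angle(\bv_{k+1},\bv_k)=O(e_k)=o(S)$. Consequently $q_{k+1}\asymp\delta_k$ and
\begin{equation}\label{e:state}
\frac{p_{k+1}}{q_{k+1}}=\sgn(\mu)\xi+o(S),\qquad\frac{2be_{k+1}}{q_{k+1}}=\zeta+o(S).
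\end{equation}
For the second relation, note that $\zeta=2b\bar e_{k+1}/\delta_{k+1}$. If $\xi\to0$, use the sharp form of \eqref{e:sizes}. Otherwise $\zeta\to0$, and the left side is $O(\zeta)=o(S)$.

\textbf{Step $k+1$.} The point $\bx_{k+1}$ is regular, with $E_{k+1}\asymp\delta_k$. From \eqref{e:state} and $\xi\zeta\to0$ we obtain
\begin{align}
\cot\psi_{k+1}&=\sgn(\mu)\xi-\zeta+o(S),\label{e:cot}\\
\Lambda_{k+1}/q_{k+1}&=\sgn(\mu)\Big(b\xi+\frac{|1-2b^2|}{2b}\zeta\Big)+o(S),\label{e:lam}\\
\langle\bw_{k+1},\bw_{k+1}+e_{k+1}\bv_{k+1}\rangle/q_{k+1}^2&=1+\xi^2+\zeta^2/2+o(1).\label{e:beta}
\end{align}
By \eqref{e:beta}, $\beta_{k+1}\ne0$, so $\bx_{k+2}\notin A$. By \eqref{e:cot}, $\sin\psi_{k+1}\asymp1$, so \eqref{e:lam} and \eqref{e:polar} give $\|\bm_{k+2}\|\asymp S\delta_k$.

\textbf{Capture.} Only now do we use $T\ge\kappa S$. With \eqref{e:cot}, it gives $|\cot\psi_{k+1}|\sim T$ and
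\[
\sigma_{k+1}\sim\frac{2T}{1+T^2}\asymp S.
\]
Since $S^3\ge\xi^2\zeta\asymp\delta_k$, we have $\eps_{k+1}\asymp\delta_k/S^2=O(\delta_k^{1/3})\to0$. Lemma~\ref{l:trap}, started at $\bx_{k+1}$, yields linear convergence with
\[
\rho(\delta)\sim\Phi\Big(b,\frac{2T}{1+T^2}\Big)=\frac{b^2T}{\sqrt{a^2(1+T^2)^2+b^4T^2}} .
\]
The radicand equals $(a^2+T^2)(1+a^2T^2)$.
\end{proof}

\begin{corollary}\label{c:main}
Assume \ref{c1}--\ref{c6}.
\begin{enumerate}[label=(\roman*)]
\item Every number in $[0,\rho_*]$ is the limit of $\rho(\delta)$ along some sequence $\delta\downarrow0$.
\item If $\theta<\pi/4$, convergence is linear for every sufficiently small $\delta>0$, and
\[
0<\liminf_{\delta\downarrow0}\frac{\rho(\delta)^3}{\delta\,(\log(1/\delta))^{\log_2|\mu|}}<\infty .
\]
\item If $\theta>\pi/4$, convergence is linear for all $\delta$ outside a set of Lebesgue density zero at $0$.
\end{enumerate}
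\end{corollary}

\begin{proof}
(i): For $\delta=t\tau_k$ with fixed $t\in\left]0,1\right]$, we have $T\to t$ and $T/S\to1$ as $k\to\infty$. The limits $\Phi(b,2t/(1+t^2))$ fill $\left]0,\rho_*\right]$, and a diagonal sequence gives $0$.

(ii): Here $T=S$, so $\rho(\delta)\asymp S$. Since $2^k\asymp\log(1/\delta)$, the denominator is comparable to $\delta_k\asymp\xi^2\zeta$. Always $S^3\ge\xi^2\zeta$, and $S^3=8\xi^2\zeta$ at $\delta=\delta_k^*:=\sqrt{\tau_k\tau_{k+1}}$.

(iii): We have $\xi/\zeta=(\delta/\delta_k^*)^2$. For $\kappa\le1/2$, the condition $T<\kappa S$ therefore forces $|\delta/\delta_k^*-1|=O(\kappa)$. Since $\delta_{k+1}^*/\delta_k^*\to0$, the exceptional set has upper density $O(\kappa)$. Let $\kappa\downarrow0$.
\end{proof}

\begin{remark}[The error need not compound]
During the quadratic phase, each step multiplies the distance to $B$ by approximately $|\mu|=|1-\cot^2\theta|/2$. This is less than $1$ when $\theta>\pi/6$. The quadratic rate is lost even then, because the error shrinks only geometrically and so overtakes the distance to $A$.
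\end{remark}

\section{Examples}\label{s:examples}

\begin{example}[A sphere and a subspace]\label{ex:sphere}
In Section~\ref{s:sphere}, let $0<\|\bb\|<1$ and let $B$ have codimension at least two. Then \ref{c1}--\ref{c3} hold with $b=\|\bb\|$, so $\rho_*=\|\bb\|^2/(2-\|\bb\|^2)$. Theorems~\ref{t:local} and \ref{t:main} exhibit the two behaviours reported in \cite[Example~2]{DHL}: linear convergence from outside $B$, and a quadratic phase followed by a linear one.

The exceptional set in Corollary~\ref{c:main}(iii) does occur. Suppose $\|\bb\|<1/\sqrt2$, assume \ref{c5} and \ref{c6} with $\bx_0=\bar\bx_0+\delta\by$, and let $\delta$ range over $[\delta_k^*/2,2\delta_k^*]$ for large $k$. The points $\bx_0,\dots,\bx_{k+1}$ are regular and depend continuously on $\delta$. Also
\[
\angle(\bv_{k+1},\bb)=O(\|\bm_{k+1}\|)=O(\xi^2\zeta)=o(S).
\]
By \eqref{e:cot}, $\langle\bw_{k+1},\bb\rangle$ has opposite signs at the endpoints, so it vanishes for some $\delta$.

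For this $\delta$, the identity $\bw=(1-e)\bv-\bb$ and \eqref{e:m} give $\bm_{k+2}\in\R\bb$. Then $\bv_{k+2},\bw_{k+2}\in\R\bb$, so Lemma~\ref{l:step} gives $\bx_{k+3}\in A\cup B$ and $\bx_{k+4}\in B$. Thus there are arbitrarily small errors after which CRM returns exactly to $B$ and regains its quadratic rate. By Corollary~\ref{c:main}(ii), this is impossible under \ref{c5} and \ref{c6} when $\|\bb\|>1/\sqrt2$.
\end{example}

\begin{example}[The product space]
Let $K:=K_1\times\dots\times K_M$, with closed convex $K_i\subset\R^\ell$ and $M,\ell\ge2$, and let $B$ be the diagonal. Suppose $\mathbf z$ is interior to $K_2,\dots,K_M$ and lies on $\partial K_1$, which is $C^2$ and positively curved there. Put $\bs:=(\mathbf z,\dots,\mathbf z)$ and $A:=\partial K$, oriented outwards, so that $P_K=P_A$ outside $K$. Conditions \ref{c1} and \ref{c2} hold with $\sin^2\theta=1/M$. Condition \ref{c3} fails, since $A$ is locally a cylinder.

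Near $\bs$, let $J=J(\bx)$ be the orthogonal projector onto the vectors that are supported in the first factor and orthogonal to $\bu$. Then $J\bu=J\bv=\mathbf0$. By the curvature of $\partial K_1$, a regular step lands in $K$ exactly when $J\bd=\beta J\hw=\mathbf0$. On $B$ we have $\bw\in\R\bv$, so CRM terminates in one step.

Now start at $\bs+t\by$ with $\langle\bu(\bs),\by\rangle>0$, and put $g_j:=\|J_j\hw_j\|/\sin\psi_j\le1$. For almost every such $\by$, the proof of Theorem~\ref{t:local}(ii) gives $\beta_0\ne0$ and $\eps_0=O(t)$, and $g_0$ has a positive limit as $t\downarrow0$. The estimates in the proof of Lemma~\ref{l:trap} hold as long as the sequence avoids $A$. With \eqref{e:m}, they give $\beta_j\ne0$ and
\[
\|J_{j+1}\hw_{j+1}\|=g_j|\cos\psi_j|+O(\eps_j\sigma_j).
\]
Hence $g_{j+1}=g_j+O(\eps_j)$ by \eqref{e:ratios}, and $g_j=g_0+O(t)>0$ by \eqref{e:geom}. So for small $t$ the sequence never enters $K$, and Lemma~\ref{l:trap} applies. Leaving the diagonal turns one-step termination into linear convergence, with rates arbitrarily close to $\rho_*=(M-1)/(M+1)$ for suitable starts.
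\end{example}

\section{Conclusion}\label{s:conclusion}

For a sphere, CRM does not need to stay in the subspace in order to converge. Its speed, however, depends on staying there exactly: by Corollary~\ref{c:main}(i), arbitrarily small errors can produce, asymptotically, the worst rate that Theorem~\ref{t:local} allows. This gives a theoretical reason for the extra projection recommended in \cite{DHL}.

Three questions remain. We have not treated $\theta=\pi/4$ in Section~\ref{s:error}, where $\mu$ vanishes. We have not shown that the exceptional error sizes, or the superlinearly convergent starting points for the sphere, have measure zero. Finally, we have analysed a single error, and a model with fresh errors at every step would need a separate analysis.

\end{document}
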